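# How much compute to drop: near-optimality of deadlines on every fixed synchronization pattern

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background.** When compute times are random, a distributed training system must either wait for slow workers or drop part of their work. *DropCompute* drops at a fixed threshold under a global barrier. Its analysis leaves open whether a coordinated policy could do much better, and what to do under bounded staleness, gossip or pipelining.

**Results.** We consider independent step times and any fixed pattern of dependencies between workers. We compare one rule, a preset deadline for every step, with all centralized online policies. For identical workers and any law with finite mean, deadlines minimize idle time plus dropped compute up to a universal factor. For regular light-tailed laws, we determine the trade-off between the two for drop rates below the slowdown, up to a constant rescaling of the noise. It is governed by a spectral radius truncated according to the drop budget. In a diffusive limit we find its exact leading constant. For patterns made of large groups of replicas, deadlines are asymptotically exactly optimal, even against clairvoyant policies. All results concern timing, not convergence of the optimizer.

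## 1 Introduction

Giladi et al. [1] showed that discarding a little computation can remove much of the waiting in synchronous training. They estimated the speedup of their threshold rule under *All-Reduce*, using a Gaussian approximation.

That estimate compares one rule with the option of never dropping. A system designer needs to know the best that any rule can do. A central scheduler could observe the whole cluster and cut exactly those steps that hold up many others. This looks most valuable without a global barrier, where a delay may be absorbed by slack or may spread through many workers.

We show that such coordination is worth little. Our contributions, all for independent step times, are:

- **The least total waste** (Theorem 4.1). For identical workers with finite mean step time, we determine the least idle time plus dropped compute within universal constants. It depends on the pattern only through the smallest mean lag of a cycle.
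- **The trade-off between waiting and dropping** (Theorem 4.2). Suppose dropped compute may be at most $1/m$ of the slowdown. For identical workers with regular light tails, the optimum is described by letting each worker keep only its $m$ most harmful dependencies. The bounds match up to a constant rescaling of the noise.
- **The exact leading constant** (Theorem 4.3). For identical workers with sub-exponential noise, in a limit with many dependencies and ample slack, the optimal slowdown is asymptotic to $\sigma^2C_m/(2\mu)$. Here $C_m$ is a capacity of the pattern.
- **The exact frontier at scale** (Theorem 4.4). For large groups of replicas, with arbitrary finite-mean laws, we characterize the achievable drop rates at every period above the mean step times.

In each case the upper bound is attained by deadlines, which need no run-time coordination beyond a shared clock.

## 2 Related Work

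**Dropping methods.** Backup workers [2], fixed compute times [3] and *DropCompute* [1] discard slow work at a barrier. Dutta et al. [4] compare the runtimes of several such schemes. MindFlayer SGD [5] uses timeouts, and Begunov and Tyurin [6] prove near-optimality of synchronous SGD in several timing models. These works treat particular rules or aggregation over the whole cluster. We know of no earlier lower bound covering all drop rules on an arbitrary pattern.

**Relaxed synchronization.** Bounded staleness [7] and sparse communication graphs reduce waiting without dropping. Neglia et al. [8] identify straggler mitigation as a benefit of sparse topologies. Our results quantify what dropping adds to these designs.

**Stochastic event graphs.** Without dropping, our model is a max-plus linear system [9]. Baccelli and Konstantopoulos [10] bound its period by a branching comparison, which is the closest precedent for our exponential matrix. Rajsbaum and Sidi [11] bound the rate of synchronized networks. Zeng et al. [12] study when throughput stays positive as a network grows. These systems are uncontrolled, whereas we optimize over policies under a budget.

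**Tools.** The exponent in Section 4.2 is the Lundberg exponent of queueing theory, and the recursion in Section 4.4 is the classical finite dam. Assigning each task a threshold and charging its overflow goes back to Meilijson and Nádas [13]. Matrix families with independently chosen rows are studied by Blondel and Nesterov [14]. The quantity $C_m$ is a truncated form of Shannon's capacity of a noiseless channel [15].

## 3 Dropping Compute on a Synchronization Pattern

### 3.1 Problem setup

A *pattern* is a finite directed graph on a set $V$ of workers, without loops and with at least one directed cycle. Each edge $u\to v$ has an integer *lag* $s_{uv}\ge1$.

Step $k$ of worker $v$ needs time $X_v(k)\ge0$. Except in Section 4.4, these times are i.i.d. copies of $X$, with mean $\mu\in(0,\infty)$. Write $\xi=X-\mu$ and $\sigma^2=\mathbb E\xi^2$. A *policy* chooses start times $S$, dropped amounts $D\in[0,X]$ and finish times $T$ such that

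$$T_v(k)=S_v(k)+X_v(k)-D_v(k),\qquad S_v(k)\ge T_v(k-1),\qquad S_v(k)\ge T_u(k-s_{uv}),\tag{1}$$

where $T_v(k)=0$ for $k\le0$.

*All-Reduce* is the complete graph with lag 1. Bounded staleness is the complete graph with a larger lag, and gossip is a sparse graph with lag 1. Zero lags, as in a buffered pipeline, can be removed by renumbering each worker's steps, provided every cycle has mean lag at least 1. Define

$$b=\min_{\text{cycles}}(\text{mean lag of the cycle})-1 .$$

A policy is *online* if it starts the steps in sequence, at nondecreasing times, and chooses the next step and its start time using only a random seed and the values $X$ of steps already started. Such a policy sees the whole cluster and learns the length of a step as soon as it begins. A *clairvoyant* policy knows all values of $X$ in advance.

A policy *achieves* slowdown $\delta$ and drop rate $\varepsilon$ if, for every $v$,

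$$\limsup_{K\to\infty}\frac{\mathbb ET_v(K)}K\le\Lambda:=\mu+\delta,\qquad \limsup_{K\to\infty}\frac1K\sum_{k\le K}\mathbb ED_v(k)\le\varepsilon .$$

We call $\Lambda$ the *period*. The idle time per step is then at most $\delta+\varepsilon$, so $\delta+\varepsilon\ge0$. The pair $(\delta,\varepsilon)$ is *achievable* if an online policy achieves it. The *slack* of an edge is

$$d_{uv}=s_{uv}(\mu+\delta)-\mu .$$

### 3.2 Our method: cumulative deadlines

> **Algorithm 1** (worker $v$). **Input:** period $\Lambda$ and offset $e_v\in[0,\infty]$.
>
> For $k=1,2,\dots$:
> 1. Start step $k$ as soon as (1) allows.
> 2. Compute until the step is complete or the clock is at least $k\Lambda+e_v$.
> 3. Pass on the result and drop any remainder.

This policy is online. Unlike the threshold of [1], its timer is not reset at each step. Time saved on a fast step remains available for a later slow one.

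## 4 Method Analysis

We first weigh idle time and dropped compute equally. We then limit the amount dropped, and finally turn to exact results. Proofs are in the appendix.

### 4.1 Total waste for an arbitrary law

Idle time plus dropped compute per step is at most $\delta+2\varepsilon$. Let $\omega^*$ be the infimum of $\delta+2\varepsilon$ over achievable pairs.

**Theorem 4.1.** *For every pattern and every law with finite mean,*

$$\frac{\Omega}{234}\le\omega^*\le3\,\Omega,\qquad\text{where}\quad\Omega=\mathbb E\frac{\xi^2}{|\xi|+b\mu}\quad(0/0:=0).$$

*Algorithm 1 attains the upper bound with $\Lambda=\mu$.*

Neither the number of workers nor their degrees appear. The theorem covers log-normal noise, as used in [1], and laws with infinite variance.

### 4.2 The trade-off under a drop budget

Dropped samples may cost much more than idle time. For an integer $m\ge1$, let

$$\delta_m^*=\inf\{\delta>0:(\delta,\delta/m)\text{ is achievable}\}.$$

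Put $\psi(t)=\log\mathbb Ee^{t\xi}$. Let $\mathcal M(n,\ell)$ be the expected maximum of $n$ independent sums, each of $\ell$ independent copies of $\xi$.

**Assumption 4.1 (regular light tail).** $X$ is not constant, $\psi(t)<\infty$ for some $t>0$, and there is $\kappa>0$ such that

$$\mathcal M(n,\ell)\ge\kappa\inf_{t>0}\frac{\ell\psi(t)+\log n}{t}\qquad(n\ge2,\ \ell\ge1).$$

This says that the Chernoff bound for an expected maximum is tight up to $\kappa$. It holds with $\kappa=1/60$ for every log-concave density, and with some $\kappa$ for every bounded nonconstant law (Lemma D.1). A sum of i.i.d. micro-batch times inherits the $\kappa$ of one micro-batch.

For a nonnegative matrix $A$, define the *truncated spectral radius*

$$\rho_m(A)=\max\{\rho(A'):A'\text{ keeps at most $m$ entries of each row of $A$ and is zero elsewhere}\}.$$

For a noise scale $\alpha>0$ and $\delta>0$, put $\theta_\alpha(\delta)=\sup\{\theta\ge0:\psi(\alpha\theta)\le\theta\delta\}$. Let

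$$A^{\alpha,\delta}_{vu}=e^{-\theta_\alpha(\delta)d_{uv}}\ \text{ on edges},\qquad\hat\delta_m(\alpha)=\inf\{\delta>0:\rho_m(A^{\alpha,\delta})<\tfrac12\}.$$

Throughout, matrix entries off the edges are zero. Informally, $A_{vu}$ is the chance that the lateness of $u$ reaches $v$.

**Theorem 4.2.** *Under Assumption 4.1, for every pattern and every $m$,*

$$\hat\delta_m(\kappa/40)\le\delta_m^*\le\hat\delta_m(60).$$

*For each $\delta>\hat\delta_m(60)$, Algorithm 1 with suitable offsets achieves $(\delta,\delta m^{-15})$. It cuts at most a long-run expected fraction $m^{-15}$ of each worker's steps. If all in-degrees are at most $m$, it need not drop at all. For symmetric patterns, equal offsets suffice when 60 is replaced by 120.*

### 4.3 The leading constant

For $b>0$, let $C_m$ be the largest $c\ge0$ with $\rho_m\big([e^{-c(s_{uv}-1)}]\big)=1$.

**Theorem 4.3.** *Fix $K_0$. Consider a sequence of patterns, integers $m$ and laws satisfying $0<\sigma\le K_0\mu$ and $\mathbb Ee^{|\xi|/(K_0\sigma)}\le2$. If $C_mb\to\infty$ and $C_m\sigma/\mu\to0$, then*

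$$\delta_m^*=(1+o(1))\frac{\sigma^2C_m}{2\mu},$$

*and Algorithm 1 attains this value.*

The first limit asks for many relevant dependencies. The second says that harmful delays build up over many steps. In this regime, central online control gives no first-order improvement over deadlines.

### 4.4 The exact frontier for replicated patterns

Take a pattern, now with loops allowed, and replace each vertex by a group of $n$ workers. An edge $u\to v$ makes every worker of group $v$ wait for all of group $u$, as in a collective operation. Each group has its own law, with finite mean $\mu_v>0$. All step times remain independent.

Consider a solitary worker with the law of group $v$ that must run step $k$ within a window $[k\Lambda,k\Lambda+w]$. Its backlog $W$ and drops $D^\circ$ satisfy $W(1)=0$ and

$$D^\circ(k)=(W(k)+X(k)-w)_+,\qquad W(k+1)=\big(\min\{W(k)+X(k),w\}-\Lambda\big)_+ .\tag{2}$$

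Let $\varphi_v(\Lambda,w)=\lim_k\mathbb ED^\circ(k)$. The limit exists because $W(k)$ increases stochastically.

**Theorem 4.4.** *Fix $\Lambda>\max_v\mu_v$ and drop rates $\varepsilon_v>0$. Let $w_v$ be the least $w\ge0$ with $\varphi_v(\Lambda,w)\le\varepsilon_v$. If*

$$\sum_{v\in\mathcal C}w_v\le\Lambda\sum_{(u\to v)\in\mathcal C}s_{uv}\qquad\text{for every cycle }\mathcal C,\tag{3}$$

*then Algorithm 1 achieves period $\Lambda$ and these drop rates for every $n$. If (3) fails, then for all large $n$ no policy achieves them, even a clairvoyant one.*

For *All-Reduce*, (3) reads $\varepsilon\ge\mathbb E(X-\Lambda)_+$. The threshold of [1] is therefore exactly optimal as the cluster grows. With lag $s$, the condition becomes $\varepsilon\ge\varphi(\Lambda,s\Lambda)$.

## 5 Examples

Suppose that Assumption 4.1 holds and that $\psi(t)\asymp\sigma^2t^2$ for all $t>0$. One example is a normal law with positive mean, conditioned to be positive. Then $\theta_\alpha(\delta)\asymp\delta/(\alpha\sigma)^2$. Multiplying $\delta$ by $c\ge1$ multiplies $\delta d_{uv}$ by at least $c$. Hence Theorem 4.2 gives $\delta_m^*$, up to a constant factor, as the root of

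$$\rho_m\big([e^{-\delta d_{uv}/\sigma^2}]\big)=\tfrac12 .$$

If all lags equal $s$ and $G$ is the adjacency matrix, this is a quadratic equation in $\delta$, and

$$\delta_m^*\asymp\frac{\sigma^2H}{(s-1)\mu+\sigma\sqrt{sH}},\qquad H=\log(2\rho_m(G)).$$

| Graph | Order of $H$ |
|---|---|
| Complete, on $N$ workers | $\log(2\min\{m,N-1\})$ |
| Undirected, with maximum degree $\Delta$ | $\log(2\min\{m,\Delta\})$ |
| Directed ring of $P$ stages, one widened to $n$ workers | $1+\frac1P\log\min\{m,n\}$ |

The second row uses $\sqrt{\min\{m,\Delta\}}\le\rho_m\le\min\{m,\Delta\}$. The third uses $\rho_m=\min\{m,n\}^{1/P}$. Thus, on graphs of bounded in-degree, these budgets improve the slowdown by only a constant factor, however large the cluster is.

For the complete graph with lag $s>1$, put $n=\min\{m,N-1\}$. Under its moment conditions, Theorem 4.3 gives

$$\delta_m^*\sim\frac{\sigma^2\log n}{2(s-1)\mu}\qquad\text{when }n\to\infty\text{ and }\sigma\log n=o((s-1)\mu).$$

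## 6 Discussion

**Summary.** In the settings above, preset deadlines match the best coordinated way to drop compute, either up to constants or asymptotically exactly. The drop budget determines how much of the topology matters. With $m=1$, only the tightest cycle matters. As $m$ grows, up to $m$ dependencies per worker count.

**Limitations.** Step times are independent, the pattern does not vary with time, and workers are identical outside Theorem 4.4. Any part of a step may be dropped, without changing the length of other steps. This idealizes training with many micro-batches. The constants in Theorems 4.1 and 4.2 are large. The rescaling in Theorem 4.2 amounts to a constant factor under the condition of Section 5, but we do not claim this for every law. We make no claim about model accuracy.

**Future directions.** We have not determined the full trade-off for heavy tails on general patterns. We also do not know whether the lower bounds of Theorems 4.1–4.3 extend to clairvoyant policies.

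# Appendix

## A Analyzing the deadline rule

We use two elementary facts.

**Potentials.** If edge weights $x_{uv}$ have nonnegative sum on every cycle, then shortest paths give $h\ge0$ with $x_{uv}+h_v-h_u\ge0$ on every edge.

**Release times.** For fixed deadlines, the finish time and drop of a step are nondecreasing in its start time. By induction on $k$, forbidding steps to start before given release times can only increase all finish times and drops. We may therefore add release times when proving upper bounds.

### A.1 Noninterfering windows

**Lemma A.1.** *If windows $w_v\ge0$ satisfy (3), then Algorithm 1 achieves period $\Lambda$ with drop rates $\varphi_v(\Lambda,w_v)$, with or without replication.*

*Proof.* Take a potential $h$ for the weights $s_{uv}\Lambda-w_u$. Release step $k$ of $v$ at $k\Lambda+h_v$, with its deadline $w_v$ later. The deadlines of all steps it awaits from other workers are no later than its release. Each worker therefore follows (2). ∎

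### A.2 Windows that let delays spread

Write $d^h_{uv}=d_{uv}+h_v-h_u$.

**Proposition A.2.** *For each $\eta\in(0,1]$ there is $\Gamma=\Gamma(\eta)$, with $\Gamma(1)=10$, such that the following holds. Let $\delta,\lambda>0$ satisfy $\gamma:=(1+\eta)\psi((1+\eta)\lambda)\le\lambda\delta$. Suppose that $h$ and $B\in(0,\infty]$ satisfy*

$$\sum_{u:\,d^h_{uv}<B}e^{-\lambda d^h_{uv}}\le e^{-\Gamma-\gamma}\ \text{ for all }v,\qquad p:=e^{\Gamma+\gamma-\lambda B}\le1 .$$

*Then Algorithm 1 achieves $(\delta,p\delta)$ and cuts at most a fraction $p$ of each worker's steps.*

*Proof.* Choose $c\ge0$ and $y_0>0$ so that $f(y)=e^y-y+c$ satisfies

$$e^y\le(1+\eta)f(y)\quad(y\ge0),\qquad f(y)\ge e^{y/(1+\eta)}(f(0)+y)\quad(y\ge y_0).\tag{4}$$

Put $F=f(y_0)$, $\vartheta=(1+\eta)\lambda$ and $a=y_0/\vartheta$. Take $\Gamma\ge\log(4F)+2\lambda a$, a bound that depends only on $\eta$. For $\eta=1$, the values $c=0$, $y_0=4$ and $\Gamma=10$ work. The hypotheses imply $B\ge a$ and $d^h_{uv}\ge a$ on all edges.

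Shift $h$ to be nonnegative. Release step $k$ of $v$ at $t=k\Lambda+h_v$, with deadline $t+\mu+B$. Let $W=S-t$ and $L=T-t-\mu$, with $L(k)=0$ for $k\le0$. Then

$$W_v(k)=\max\big\{0,\ L_v(k-1)-\delta,\ \max_u[L_u(k-s_{uv})-d^h_{uv}]\big\},\qquad L=\min\{W+\xi,B\}.$$

Edges with $d^h_{uv}\ge B$ do not affect this maximum, so we delete them.

**Step 1: collect the noise into jumps.** For each worker set $R(0)=0$ and $R'(k)=(R(k-1)+\xi(k))_+$. If $R'(k)>a$, set $J(k)=R'(k)$ and $R(k)=0$. Otherwise set $J(k)=0$ and $R(k)=R'(k)$. Then $0\le R\le a$ and

$$\xi(k)\le R(k)-R(k-1)+J(k).\tag{5}$$

With $P(k)=0$ for $k\le0$, define $P=P^-+J$ and

$$P_v^-(k)=\max\big\{0,\ P_v(k-1)-\delta,\ \max_u[P_u(k-s_{uv})+a-d^h_{uv}]\big\}.$$

Induction gives $W(k)\le P^-(k)+R(k-1)$ and $L(k)\le P(k)+R(k)$.

**Step 2: inherited increases.** Let $Y=e^{\lambda P}$, $Y^-=e^{\lambda P^-}$, $q=e^{-\lambda\delta}$ and $c_{uv}=e^{\lambda(a-d^h_{uv})}\le1$. Define the nonnegative variables

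$$I(k)=Y^-(k)-qY(k-1),\qquad U(k)=Y(k)-qY(k-1),\qquad G(k)=\lambda J(k)Y(k).$$

They are integrable, and $U\le I+G$. Since $Y_v(k-1)$ is at least $1$ and at least $c_{uv}Y_u(k-1-s_{uv})$,

$$I_v(k)\le1-q+\sum_uc_{uv}U_u(k-s_{uv}),\qquad\text{where }\sum_uc_{uv}\le\frac{e^{-\gamma}}{4F}.\tag{6}$$

**Step 3: a worker's own increases.** Condition on all noise with index less than $k$, which determines $Y^-(k)$. The function $f$ is minimized at $0$, and $\mathbb E\xi=0$. Writing $r=\vartheta R(k-1)$, the conditional mean of $f(\vartheta R'(k))$ is therefore at most

$$f(r)+(e^{\psi(\vartheta)}-1)e^r\le e^\gamma f(r),$$

by (4) and Bernoulli's inequality. The second part of (4) gives

$$f(\vartheta R'(k))\ge e^{\lambda J(k)}\big(f(\vartheta R(k))+\lambda J(k)\big).$$

Multiply by $Y^-(k)$ and put $\Phi_k=\mathbb E[Y(k)f(\vartheta R(k))]$. Since $e^\gamma q\le1$,

$$\Phi_k+\mathbb EG(k)\le\Phi_{k-1}+Fe^\gamma\,\mathbb EI(k).$$

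Let $\iota=\max_v\sum_{k\le K}\mathbb EI_v(k)$, and let $O(1)$ denote terms bounded in $K$. Summation gives $\sum\mathbb EG\le Fe^\gamma\iota+O(1)$ and $\sum\mathbb EU\le2Fe^\gamma\iota+O(1)$. By (6), $\iota\le K(1-q)+\iota/2+O(1)$. Hence, for every worker,

$$\sum_{k\le K}\mathbb EG\le2Fe^\gamma(1-q)K+O(1),\qquad\sum_{k\le K}\mathbb EU\le4Fe^\gamma(1-q)K+O(1).\tag{7}$$

**Step 4: period and frequency of cuts.** We have $\sum_{k\le K}U(k)=Y(K)-q+(1-q)\sum_{1\le k<K}Y(k)$. Thus $\mathbb EY(K)=O(K)$ and $\mathbb EL(K)\le O(\log K)$. The period is therefore at most $\Lambda$, even if $B=\infty$.

The long-run average of $\mathbb EY$ is at most $4Fe^\gamma$. A cut forces $P\ge B-a$, so Markov's inequality bounds the frequency of cuts by $p$.

**Step 5: amount dropped.** Let $B<\infty$. Split a worker's steps $1,\dots,K$ into runs, starting a new run whenever $W(k)\le B-a$. Terms inherited from other workers are at most $B-a$. Hence $W(k)=L(k-1)-\delta$ at every later step of a run.

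Suppose a run starts at $k_0$ and has its last cut at $k_1$. By (5),

$$B=L(k_1)\le B-a+\sum_{k=k_0}^{k_1}(\xi(k)-D(k))\le B+\sum_{k=k_0}^{k_1}(J(k)-D(k)).$$

On $[k_0,k_1]$ we have $L\ge B-a$, and so $P\ge B-2a$. Therefore

$$\sum D\le\sum J\,\mathbf 1\{P\ge B-2a\}\le\lambda^{-1}e^{-\lambda(B-2a)}\sum G .$$

Now (7) and $1-q\le\lambda\delta$ bound the drop rate by $p\delta$. ∎

## B A bound for every online policy

A *menu system* consists of a nonempty set $V'\subseteq V$ and, for each $v\in V'$, a set $U_v\subseteq V'$ of $n_v\ge1$ predecessors of $v$. Let $\pi$ be a stationary law of the chain that moves from $v$ to a uniform element of $U_v$. For edge weights $x$, write

$$\langle x\rangle=\sum_v\frac{\pi_v}{n_v}\sum_{u\in U_v}x_{uv}.$$

Stationarity gives $\langle h_v-h_u\rangle=0$ for every $h$.

**Proposition B.1.** *Let $(\delta,\varepsilon)$ be achievable. Take any menu system, integers $\ell_v\ge1$ and $\beta\in(0,1]$. Put $n_v'=n_v+2-\lceil\beta n_v\rceil$. Then*

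$$\sum_v\pi_v\mathcal M(n_v',\ell_v)\le\sum_v\pi_v\ell_v\big(\delta+(n_v+1)\varepsilon\big)+\delta+\varepsilon+\frac{\langle d\rangle+\varepsilon}{\beta}.\tag{8}$$

*Proof.* Set $s_{vv}=1$ and $g_{uv}(k)=S_v(k)-T_u(k-s_{uv})\ge0$. Fix $v$ and an index $k$ larger than every lag. Write $\ell=\ell_v$ and $r=\lceil\beta n_v\rceil$.

For $u\in U_v\cup\{v\}$, the *block* of $u$ consists of its steps $k-s_{uv}+1,\dots,k-s_{uv}+\ell$. By (1), all these blocks finish by time $S_v(k+\ell)$. Order them by when the policy starts their first steps, and let $t_0$ be the start time of the $r$-th.

Each of the first $r$ blocks has $T_u(k-s_{uv})\le t_0$, and so $S_v(k)-t_0\le g_{uv}(k)$. Averaging over them gives

$$S_v(k)-t_0\le g_{vv}(k)+\frac1{\beta n_v}\sum_{u\in U_v}g_{uv}(k).$$

The blocks in positions $r,\dots,n_v+1$ number $n_v'$, and none starts before $t_0$. Their identity is determined before any of their step times is revealed. Under an online policy, the unrevealed times remain i.i.d. given the revealed ones, by induction on the number revealed. The largest total $X$ among these blocks thus has mean $\ell\mu+\mathcal M(n_v',\ell)$. It follows that

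$$\ell\mu+\mathcal M(n'_v,\ell)\le\mathbb E\Big[S_v(k+\ell)-S_v(k)+g_{vv}(k)+\frac1{\beta n_v}\sum_{u\in U_v}g_{uv}(k)+\sum_{\text{all blocks}}D\Big].$$

Weight by $\pi_v$ and take long-run averages over $k$. The increment of $S_v$ contributes at most $\ell\Lambda$. The term $g_{vv}$ contributes at most $\delta+\varepsilon$, and the drops at most $(n_v+1)\ell\varepsilon$. For the remaining term, write

$$g_{uv}(k)=[S_v(k)-S_u(k)]+[S_u(k)-S_u(k-s_{uv})]-(X_u-D_u)(k-s_{uv}).$$

The first bracket vanishes under $\langle\cdot\rangle$. The rest has long-run mean at most $s_{uv}\Lambda-\mu+\varepsilon=d_{uv}+\varepsilon$. ∎

## C Proofs of the theorems

The next two lemmas are proved in Appendix D.

**Lemma C.1.** *Let $A\ge0$ be supported on the edges.*

*(i) If $\rho_m(A)<r$, there is $z>0$ such that, for every $v$, the $m$ largest of the numbers $A_{vu}z_u/z_v$ sum to at most $r$.*

*(ii) If $\rho_m(A)\ge\frac12$ and $\eta\in(0,1]$, there is a menu system with sizes $j_v\le m$ such that*

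$$\langle-\log A\rangle\le(1+\eta)\sum_v\pi_v\log j_v+\log(2+2/\eta).$$

*This remains true, with the same $j_v$ and the new $\pi$, if the menus are replaced by nonempty subsets.*

**Lemma C.2.** *Suppose $\mathbb Ee^{|\xi|/(K_0\sigma)}\le2$, and let $\eta\in(0,1)$. There are $n_0$ and $c>0$, depending only on $K_0$ and $\eta$, such that $\mathcal M(n,\ell)\ge(1-\eta)\sigma\sqrt{2\ell\log n}$ whenever $n\ge n_0$ and $\log n\le c\ell$.*

### C.1 Proof of Theorem 4.1

Put $B=b\mu$.

**Upper bound.** Apply Lemma A.1 with $\Lambda=\mu$ and $w_v=\mu+B$. If $B=0$, the drop rate is $\mathbb E\xi_+=\Omega/2$.

Otherwise, (2) clips $W+\xi$ to $[0,B]$. Call the result $W'$. The overflow is $D^\circ$, and we call the underflow $I$. Since $W$ is bounded and $\mathbb E\xi=0$, both have the same long-run mean $\varepsilon$. Let $f'(x)$ be $2x/B-1$ clipped to $[-1,1]$. Then

$$f(W')+D^\circ+I=f(W+\xi)\le f(W)+f'(W)\xi+\min\{\xi^2/B,\,2|\xi|\}.$$

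Averaging gives $2\varepsilon\le\mathbb E\min\{\xi^2/B,2|\xi|\}\le3\Omega$.

**Lower bound.** Let $(\delta,\varepsilon)$ be achievable and put $\omega=\delta+2\varepsilon$. Since $\Omega\le\mathbb E|\xi|\le2\mu$, we may assume $\omega\le\mu$ and $\Omega>0$. Take singleton menus along a cycle attaining $b$. Then $\langle d\rangle=B+(1+b)\delta\le2B+\omega$, and (8) with $\beta=1$ gives

$$\mathcal M(2,\ell)\le3\ell\omega+2B .$$

Let $Q=(\sum_{i\le\ell}\xi_i^2)^{1/2}$ and $M=\mathbb EQ$. Khinchin's inequality [16] states that $\mathbb E|\sum\pm x_i|\ge\|x\|_2/\sqrt2$ for independent uniform signs. Together with Jensen's inequality, it gives

$$\mathcal M(2,\ell)=\tfrac12\mathbb E\Big|\sum(\xi_i-\xi_i')\Big|\ge M/3,$$

where the $\xi_i'$ are independent copies. Thus $M\le9\ell\omega+6B$.

If $\Omega\ge12B$, take $\ell=1$. Then $M\ge\Omega$, and so $\omega\ge\Omega/18$.

Otherwise, let $Q_i$ be $Q$ with $\xi_i$ omitted. We have $Q\ge\sum_i\xi_i^2/(|\xi_i|+Q_i)$. Independence and Jensen's inequality give

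$$M\ge\ell\,\mathbb E\frac{\xi^2}{|\xi|+M}\ge\ell\,\Omega\min\{1,B/M\}.$$

Take $\ell=\lceil144B/\Omega\rceil\le156B/\Omega$. Then $M\ge12B$, and hence $\omega\ge6B/(9\ell)\ge\Omega/234$. ∎

### C.2 Proof of Theorem 4.2

**Upper bound.** The entries of $A^{60,\delta}$ are nonincreasing in $\delta$. For $\delta>\hat\delta_m(60)$, continuity of $\rho_m$ therefore gives a finite $\theta>0$ with $\psi(60\theta)\le\theta\delta$ and $\rho_m([e^{-\theta d_{uv}}])<\frac12$.

Take $z$ from Lemma C.1(i), and put $h=(\log z)/(2\theta)$. Order the predecessors of $v$ by decreasing $e^{-\theta d_{uv}}z_u/z_v$. The $j$-th of these numbers is at most $1/(2\min\{j,m\})$. Since $d_{uv}\ge\delta$, the $j$-th edge satisfies

$$d^h_{uv}\ge\frac\delta2+\frac{\log(2\min\{j,m\})}{2\theta}.\tag{9}$$

Apply Proposition A.2 with $\eta=1$, $\lambda=30\theta$ and $B=\delta/2+\log(2m)/(2\theta)$. Then $\gamma\le2\theta\delta\le\lambda\delta/2$. Only edges with $j<m$ can have $d^h_{uv}<B$. The hypotheses hold because

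$$\sum_{j\ge1}(2j)^{-15}<e^{-10},\qquad p\le e^{10}(2m)^{-15}\le m^{-15}.$$

If all in-degrees are at most $m$, the same sum covers every edge, and we may take $B=\infty$.

For a symmetric pattern, choose $\theta$ at scale 120. Consider the star formed by $v$ and its $j\le m$ neighbours of least slack. Its spectral radius is at least $\sqrt j\,e^{-\theta d_{uv}}$, where $u$ is the $j$-th neighbour, and is less than $\frac12$. So (9) holds with $h=0$ and $4\theta$ in place of $2\theta$. Make the same replacement in $B$ and take $\lambda=60\theta$.

**Lower bound.** Put $\alpha=\kappa/40$. Suppose $0<\delta<\hat\delta_m(\alpha)$ and $(\delta,\delta/m)$ is achievable. Then $\rho_m(A^{\alpha,\delta})\ge\frac12$, so $\theta=\theta_\alpha(\delta)$ is finite. It is positive because $\psi(t)=o(t)$ as $t\to0$.

Take the menus of Lemma C.1(ii) with $\eta=1$, and set $\beta=\frac12$. Then $n_v'=\lfloor n_v/2\rfloor+2$ and $2n_v\le(n'_v)^2$. With $H=\sum\pi_v\log n_v'>0$, the lemma gives

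$$\delta\le\langle d\rangle\le4H/\theta .$$

Choose $\ell_v=\lceil\log n_v'/(\theta\delta)\rceil$. Since $(n_v+1)\delta/m\le2\delta$, the right side of (8) is at most

$$3H/\theta+7\delta+2\langle d\rangle\le39H/\theta .$$

For $t\le\alpha\theta$ we have $(\log n_v')/t\ge(\log n_v')/(\alpha\theta)$. For $t>\alpha\theta$ we have $\psi(t)>t\delta/\alpha$, and so $\ell_v\psi(t)/t\ge(\log n_v')/(\alpha\theta)$. By Assumption 4.1, the left side of (8) is at least $\kappa H/(\alpha\theta)=40H/\theta$. This is a contradiction. ∎

### C.3 Proof of Theorem 4.3

Write $C=C_m$ and $\theta=C/\mu$, so that $\theta\sigma\to0$. Take a potential $h'$ with $(s_{uv}-1)\mu+h'_v-h'_u\ge b\mu$ on all edges. It shows that $1=\rho_m\le me^{-Cb}$, so $m\to\infty$. It also shows that $\langle s-1\rangle\ge b$ for every menu system. Fix $\eta\in(0,1)$.

**Upper bound.** Lemma C.1(i) with $r=2$ gives $h$ such that, at each $v$, the $m$ largest values of $e^{-\theta d^h_{uv}}$ sum to at most $2$. Here we used $d_{uv}\ge(s_{uv}-1)\mu$. Put

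$$\lambda=(1+\eta)\theta,\qquad h''=\frac{h+\eta h'}{1+\eta},\qquad\lambda B=\log\frac m2+\eta Cb,\qquad\delta=(1+\eta)^5\frac{\theta\sigma^2}2 .$$

Then $\lambda d^{h''}_{uv}\ge\theta d^h_{uv}+\eta Cb$. Every edge outside the $m$ largest has $d^{h''}_{uv}\ge B$. The sum in Proposition A.2 is therefore at most $2e^{-\eta Cb}\to0$.

The moment bound gives $\gamma=(1+o(1))(1+\eta)^5\theta^2\sigma^2/2$. This tends to zero and is eventually at most $\lambda\delta$. Finally, $p=o(1/m)$. So Algorithm 1 eventually achieves $(\delta,\delta/m)$. Let $\eta\to0$.

**Lower bound.** Suppose that, along a subsequence, $(\delta,\delta/m)$ is achievable with $\delta=(1-\zeta)\theta\sigma^2/2$ for a fixed $\zeta\in(0,1)$. Then $\theta\delta\to0$ and $\delta/\mu\to0$.

Apply Lemma C.1(ii) to $[e^{-C(s_{uv}-1)}]$, and shrink the menus to sizes $n_v=\lceil\eta j_v\rceil$. Put $\beta=1-\eta$, so that $n_v'\ge\eta^2j_v$. With $H=\sum\pi_v\log n_v'$,

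$$Cb\le C\langle s-1\rangle\le(1+\eta)H+O(1).$$

Hence $H\to\infty$. Since $d_{uv}=(s_{uv}-1)(\mu+\delta)+\delta$, we also get $\theta\langle d\rangle\le(1+\eta+o(1))H$. Eventually $(n_v+1)\delta/m\le2\eta\delta$ for all $v$.

Take $\ell_v=\lceil2\log n_v'/(\theta\sigma)^2\rceil$. Lemma C.2 gives $\theta\mathcal M(n'_v,\ell_v)\ge2(1-\eta)\log n_v'-O(1)$, where we use $\mathcal M\ge0$ for $n_v'<n_0$. Multiply (8) by $\theta/H$ and pass to the limit:

$$2(1-\eta)\le(1+2\eta)(1-\zeta)+\frac{1+\eta}{1-\eta}.$$

This fails for small $\eta$. ∎

### C.4 Proof of Theorem 4.4

Raising $w$ by $x$ in (2) raises each $W(k)$ by an amount in $[0,x]$. So $\varphi_v$ is nonincreasing and 1-Lipschitz in $w$. Since $\Lambda>\mu_v$, the backlog is dominated by that of a stable queue without deadlines. As $D^\circ\le X$, it follows that $\varphi_v\to0$ when $w\to\infty$. Thus $w_v$ exists, and sufficiency is Lemma A.1.

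**A group with short windows.** Suppose (3) fails on a cycle $\mathcal C$ by $\zeta|\mathcal C|$, where $\zeta>0$. Suppose some policy achieves the stated rates with $n$ replicas. Let $\underline S_v(k)$ be the first start and $\overline T_v(k)$ the last finish of step $k$ in group $v$. Put $G_v=\overline T_v-\underline S_v\ge0$.

We have $\overline T_u(k)\le\underline S_v(k+s_{uv})$. By telescoping, the long-run mean of $\sum_{v\in\mathcal C}G_v$ is at most $\Lambda\sum_{\mathcal C}s_{uv}$. So for some $v\in\mathcal C$, along a sequence of horizons $K$, the mean of $G_v$ has a limit at most $w:=w_v-\zeta$. In particular $w\ge0$, and $\varphi:=\varphi_v(\Lambda,w)>\varepsilon_v$. We now work in this group.

**Overloaded intervals.** Extend each replica's step times to a two-sided i.i.d. sequence, and run the stationary version of (2) on it with window $w$. A long enough run of short steps empties the backlog from any state. So this version exists and returns to zero infinitely often in both directions.

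Split the indices into periods, each beginning when $W=0$. In each period containing a cut, take the interval $[k_0,k_1]$ from its beginning to its last cut. By (2),

$$\sum_{k=k_0}^{k_1}(X-D^\circ)=w+(k_1-k_0)\Lambda .$$

Let $x(k)$ indicate that $k$ ends such an interval. Let $y(k)$ indicate that $k$ lies in one without ending it. The actual policy runs these steps between $\underline S(k_0)$ and $\overline T(k_1)$. Writing $Z(k)=\underline S(k+1)-\underline S(k)\ge0$, we obtain

$$\sum_{k=k_0}^{k_1}D\ \ge\ \sum_{k=k_0}^{k_1}\big(D^\circ+xw+y\Lambda\big)-\sum_{k=k_0}^{k_1}\big(xG+yZ\big).\tag{10}$$

**Averaging over replicas.** Let $\bar x=\mathbb Ex(0)$ and $\bar y=\mathbb Ey(0)$, and fix $\eta>0$. Call $k$ *bad* if the replica average of $x(k)$ exceeds $\bar x+\eta$, or that of $y(k)$ exceeds $\bar y+\eta$. These indicators do not depend on the policy and are independent across replicas. Each index is therefore bad with probability tending to zero as $n\to\infty$.

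Sum (10) over all intervals that lie in $[1,K]$ and contain no bad index. Divide by $nK$, take expectations, and let $K\to\infty$ along the chosen horizons. This gives

$$\varepsilon_v\ge(\varphi+\bar xw+\bar y\Lambda-r_n)-(\bar x+\eta)w-(\bar y+\eta)\Lambda=\varphi-r_n-\eta(w+\Lambda).$$

Here $r_n$ is the expectation of $(D^\circ+xw+y\Lambda)(0)$ on the event that the interval containing $0$ has a bad index. That interval is almost surely finite, so $r_n\to0$ by dominated convergence. For small $\eta$ and large $n$ this contradicts $\varphi>\varepsilon_v$. There are finitely many choices of $v$, so one threshold for $n$ serves all policies. ∎

## D Remaining proofs

### D.1 Proof of Lemma C.1

(i) Add a small constant $\tau>0$ to every entry of every truncation of $A$, keeping all spectral radii below $r$. Choose a resulting matrix with the largest radius $\rho^*$, and let $z>0$ be its Perron vector. If another choice of one row had a larger inner product with $z$, substituting it would strictly increase the radius, by Perron–Frobenius. So every choice of row $v$ has inner product at most $\rho^*z_v\le rz_v$.

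(ii) Take a truncation with radius at least $\frac12$, and a nonnegative eigenvector $z$ for that radius. Let $V'$ be the support of $z$. For $v\in V'$, the at most $m$ retained numbers $A_{vu}z_u/z_v$ sum to at least $\frac12$.

Since $\sum_jj^{-1-\eta}<1+1/\eta$, there is $j_v\le m$ such that the $j_v$-th largest is at least $j_v^{-1-\eta}/(2+2/\eta)$. Let the menu consist of the $j_v$ largest, which lie in $V'$. Take logarithms of this bound on each menu edge and apply $\langle\cdot\rangle$. The terms in $\log z$ cancel. The same argument applies to subsets of the menus. ∎

### D.2 Proof of Lemma C.2

Normalize $\sigma=1$. The moment bound gives $\psi''(t)=1+O(t)$ near zero, with constants depending only on $K_0$. Let $Z$ be a sum of $\ell$ copies of $\xi$, and put $t=(1-\eta/2)\sqrt{2\log n/\ell}$.

Under the exponential tilt by $t$, Chebyshev's inequality puts $Z$ within $u=2\sqrt{\ell\psi''(t)}$ of $\ell\psi'(t)$ with probability at least $\frac34$. Undoing the tilt gives

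$$\mathbb P\big(Z\ge\ell\psi'(t)-u\big)\ge\tfrac34e^{-\ell(t\psi'(t)-\psi(t))-tu}\ge n^{-(1-\eta/2)}$$

for small $c$ and large $n_0$. Under the same conditions, the threshold is at least $(1-3\eta/4)\sqrt{2\ell\log n}$. The maximum of $n$ copies reaches it with probability at least $1-e^{-n^{\eta/2}}$. The negative part of the maximum has mean at most $\mathbb E|Z|\le\sqrt\ell$. Enlarging $n_0$ completes the proof. ∎

### D.3 Laws satisfying Assumption 4.1

**Lemma D.1.** *Assumption 4.1 holds with $\kappa=1/60$ if $X$ has a log-concave density. It holds with some $\kappa>0$ if $X$ is bounded and not constant.*

*Proof.* In the first case, a sum $Z$ of $\ell$ copies of $\xi$ is centered and log-concave. Its tail $\bar F(y)=\mathbb P(Z>y)$ is log-concave, and $\bar F(0)\ge1/e$ [17].

Let $Y$ be the maximum of $n$ copies of $Z$, with mean $\mathcal M$. Since $\mathbb EY_-\le\frac12\mathbb E|Z|\le\mathcal M(2,\ell)\le\mathcal M$, we have $\mathbb EY_+\le2\mathcal M$. For $x=20\mathcal M$, Markov's inequality gives $(1-\bar F(x))^n\ge0.9$, and hence $\bar F(x)\le e^{-2}/n$. Log-concavity then gives

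$$\bar F(y)\le\bar F(x)\,e^{-(y-x)(1+\log n)/x}\qquad(y\ge x).$$

With $t=(\log n)/x$, integration yields $\mathbb Ee^{tZ}\le n(1+\bar F(x)\log n)\le n^2$. Therefore $(\ell\psi(t)+\log n)/t\le3x=60\mathcal M$.

In the bounded case, Hoeffding's lemma and the limit $t\to\infty$ bound the infimum by a constant times $\min\{\sqrt{\ell\log n},\ell\}$. Lemma C.2 gives a matching lower bound on $\mathcal M$ for $n_0\le n\le e^{c\ell}$. For large $\ell$, monotonicity in $n$ extends it to $n>e^{c\ell}$. In the remaining cases $n$ or $\ell$ is bounded. There it suffices that $\mathcal M(2,\ell)\ge c'\sqrt\ell$ for some $c'>0$, which follows from the central limit theorem and $\mathcal M(2,\ell)>0$. ∎
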